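# An Exact Passivity Test for Responsive Evolutionary Game Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Shamma, and Martins showed that an evolutionary dynamic model is δ-passive if two differential conditions have a non-negative $\mathcal C^1$ solution. This paper studies all solutions of those conditions for well-posed, continuous, first-order models of a single population. We characterize the lower semicontinuous storage functions through a monotonicity property of their sublevel sets. Call a model *responsive* if its equilibria have bounded Nash gap, or if it follows large payoff differences in the interior of the simplex. For such a model, the storage function is explicit and unique up to a constant on the interior, which gives a necessary and sufficient test with no unknown function. We use the test to find exact thresholds up to which replicator imitation preserves δ-passivity of the Smith and BNN dynamics. We also prove that, with $n\ge2$ strategies, passivity index $\eta$ forces an equilibrium with Nash gap at least $\eta(n-1)/(4n)$, and that this bound is attained.

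## I. Introduction

Evolutionary game theory asks whether a large population of players, each revising its strategy by a simple rule, reaches a Nash equilibrium. Passivity divides this question into a condition on the payoffs and a condition on the evolutionary dynamic model (EDM) that describes the revisions. This paper is about deciding the second condition.

Hofbauer and Sandholm [2] constructed Lyapunov functions for several classes of dynamics in stable games, and Fox and Shamma [3] recognized these as storage functions. Park, Shamma, and Martins [1, Theorem III.3] then showed that an EDM $\dot x=\mathcal V(p,x)$ is δ-passive with index $\eta\geq 0$ if some non-negative $\mathcal C^1$ function $\mathcal S$ satisfies

$$\nabla_p\mathcal S=\mathcal V,\qquad \nabla_x^T\mathcal S\,\mathcal V\le-\eta\|\mathcal V\|^2 .$$

Their proof also gives the converse for a given $\mathcal C^1$ function. The theorem does not say how to find $\mathcal S$, or whether another candidate, perhaps a nonsmooth one, can succeed when the natural one fails.

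Later work widened the scope of such certificates. Park, Martins, and Shamma [4] treated dynamic payoffs, and Arcak and Martins [5] allowed general quadratic supply rates. Storage functions were constructed by Kara and Martins [6] for strategy-dependent revision rates, by Zusai [7] for cost-benefit rationalizable dynamics, and by Certório et al. [8] for two cones of hybrid rules. Necessity has been studied through linearization, by showing that a lack of passivity permits instability [9], [10]. For hybrids that contain imitation, Jeng and Martins [11] use counterclockwise dissipativity instead. Among static games, that method covers exactly the potential games.

**Our goals are (i)** to describe all storage functions of an EDM, **(ii)** to remove the unknown function from the δ-passivity condition for a class containing the standard dynamics, and **(iii)** to find the exact limits that δ-passivity places on imitation and on the accuracy of equilibria.

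### A. Summary of the Main Contributions

All results concern the well-posed continuous EDMs of Section II.

1. We characterize lower semicontinuous storage functions by the gradient condition together with a monotonicity property of sublevel sets. Boundedness from below is a conclusion rather than a hypothesis (Theorem III.2).
2. For responsive EDMs, the storage function is explicit and unique up to a constant on the interior of the simplex. This yields an exact test and, for vector fields that are Lipschitz in the state, a formula for the best index (Theorem III.3).
3. The Smith dynamics plus $a\geq0$ times the replicator dynamics is δ-passive if and only if $a\le1$. For the Brown–von Neumann–Nash (BNN) dynamics, the threshold is $2$. Below the thresholds, these hybrids converge in every $\mathcal C^1$ stable game.
4. Index $\eta$ forces a Nash gap of at least $\eta(n-1)/(4n)$, and the constant is optimal for every $n\ge2$. The earlier obstruction [1, Proposition IV.2], also used in [4], [5], is qualitative and assumes $n\geq3$, Nash stationarity, and positive correlation.

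### B. Paper Organization

Section II introduces the models. Section III states the two theorems and applies them to three families of EDMs. Section IV concerns equilibria, Section V concerns stability, and Section VI concludes. The proofs are in the Appendix.

### C. Notation

- $\mathbb X$, $\mathrm{int}(\mathbb X)$, $\mathbb{TX}$: the probability simplex in $\mathbb R^n$ with $n\ge2$, its relative interior, and $\{z:\mathbf 1^Tz=0\}$.
- $e_i$, $\mathbf 1$, $[a]_+$: the $i$-th unit vector, the all-ones vector, and $\max\{a,0\}$.
- $\|\cdot\|$, $\Pi$: the Euclidean norm and the Euclidean projection onto $\mathbb X$.
- $\mathrm{osc}(p)=\max_ip_i-\min_ip_i$, which is a norm on $\mathbb{TX}$.
- $\partial_x\mathcal S(p,x)$: for $\mathcal S(p,x)$ finite, the set of Fréchet subgradients in $x$. These are the $\xi$ with $\mathcal S(p,y)\ge\mathcal S(p,x)+\xi^T(y-x)-o(\|y-x\|)$ as $y\to x$ in $\mathbb X$.

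## II. Background on Evolutionary Game Theory

### A. Evolutionary Dynamic Models

The population state $x(t)\in\mathbb X$ responds to the payoff vector $p(t)\in\mathbb R^n$ according to

$$\dot x(t)=\mathcal V(p(t),x(t)).\tag{1}$$

Let $\mathfrak P$ be the set of locally absolutely continuous inputs whose derivative is locally square integrable. As in [1], we assume throughout that $\mathcal V:\mathbb R^n\times\mathbb X\to\mathbb{TX}$ is continuous and that (1) is *well posed*: each $x(0)\in\mathbb X$ and $p(\cdot)\in\mathfrak P$ determine exactly one solution $x:\mathbb R_+\to\mathbb X$. In particular, $\mathcal V_i(p,x)\ge0$ whenever $x_i=0$. We do not use the path-connectedness assumption of [1].

### B. Nash Gap and Responsiveness

Let $\mathbb S=\{(p,x):\mathcal V(p,x)=0\}$ be the set of equilibria. The *Nash gap* of a pair, and of the EDM, are

$$g(p,x)=\max_ip_i-p^Tx,\qquad \Gamma=\sup_{(p,x)\in\mathbb S}g(p,x).\tag{2}$$

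The EDM is *Nash stationary* if $\mathbb S=\{g=0\}$, in which case $\Gamma=0$. Note that

$$g(p,x)\ge\mathrm{osc}(p)\min_ix_i.\tag{3}$$

**Definition II.1.** The EDM is *responsive* if at least one of the following holds.

- **(R1)** $\Gamma<\infty$.
- **(R2)** For each compact $K\subset\mathrm{int}(\mathbb X)$ there is $r>0$ such that $p^T\mathcal V(p,x)>0$ whenever $x\in K$ and $\mathrm{osc}(p)\ge r$.

Every Nash stationary EDM satisfies (R1). The replicator, excess payoff/target, and pairwise comparison dynamics of [1] satisfy (R2) with any $r>0$. Perturbed best response dynamics with a bounded perturbation $v$ satisfy (R2) by (3), since $p^T\mathcal V\ge g-(\sup v-\inf v)$. Condition (R2) is also preserved by positive combinations.

## III. δ-Passivity of Evolutionary Dynamic Models

### A. Definition of δ-Passivity

For $\eta\ge0$ and a trajectory of (1) on $[0,T]$, define the supply

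$$J=\int_0^T\big(\dot p^T\dot x-\eta\|\dot x\|^2\big)\,\mathrm dt,\tag{4}$$

and consider the inequality

$$\mathcal S(p(T),x(T))\le\mathcal S(p(0),x(0))+J.\tag{5}$$

Call $\mathcal S:\mathbb R^n\times\mathbb X\to\mathbb R\cup\{+\infty\}$ *admissible* if it is lower semicontinuous and is finite on $\mathbb R^n\times\mathrm{int}(\mathbb X)$. An admissible function that satisfies (5) along all trajectories is a *generalized storage function* with index $\eta$. No lower bound on it is assumed.

**Definition III.1.**

1. The EDM is *δ-passive with index $\eta$* if (5) holds along all trajectories for some $\mathcal C^1$ function $\mathcal S:\mathbb R^n\times\mathbb X\to\mathbb R_+$.
2. The EDM is *weakly δ-passive with index $\eta$* if, for each $(p(0),x(0))\in\mathbb R^n\times\mathrm{int}(\mathbb X)$, the supply $J$ is bounded below over all horizons and all trajectories starting there.

We omit the index when $\eta=0$. The first notion is that of [1], where the case $\eta>0$ is called strict output δ-passivity. It implies the second, which is an input-output notion in the spirit of [3]. Following [1], a $\mathcal C^1$ storage function is *strict* if $\nabla_x^T\mathcal S\,\mathcal V$ vanishes only on $\mathbb S$.

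### B. Characterization of the δ-Passivity Condition

Consider three conditions on an admissible function $\mathcal S$.

- **(P1)** For each $x$, either $\mathcal S(\cdot,x)\equiv+\infty$, or $\mathcal S(\cdot,x)$ is $\mathcal C^1$ with gradient $\mathcal V(\cdot,x)$.
- **(P2)** $\xi^T\mathcal V(p,x)\le-\eta\|\mathcal V(p,x)\|^2$ whenever $\xi\in\partial_x\mathcal S(p,x)$.
- **(M)** For each $(p,x)$ with $\mathcal S(p,x)<\infty$, each $d\in\mathbb R^n$, and each $\lambda\ge0$, there is $(p',x')\in\mathbb R^n\times\mathbb X$ such that

$$p'-p+\lambda(x'-x)=d,\qquad (p'-p)^T(x'-x)\ge\eta\|x'-x\|^2,\qquad \mathcal S(p',x')\le\mathcal S(p,x).$$

For $\mathcal S$ of class $\mathcal C^1$, (P1) and (P2) are the conditions of [1]. Indeed, $\nabla_x\mathcal S$ is a subgradient, and every subgradient satisfies $\xi^T\mathcal V\le\nabla_x^T\mathcal S\,\mathcal V$ because $x+t\mathcal V\in\mathbb X$ for small $t>0$.

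**Theorem III.2.** *For an EDM (1), a constant $\eta\ge0$, and an admissible $\mathcal S$, the following are equivalent:*

1. *$\mathcal S$ is a generalized storage function with index $\eta$.*
2. *$\mathcal S$ satisfies (P1) and (P2).*
3. *$\mathcal S$ satisfies (P1) and (M).*

*When they hold, $\min_{x\in\mathbb X}\mathcal S(p,x)$ is finite and independent of $p$, and every minimizer of $\mathcal S$ lies in $\mathbb S$. Moreover, the EDM is weakly δ-passive with index $\eta$ if and only if it has a generalized storage function with that index.*

The equivalence of 1) and 2) is of the type proved by James [13] for general dissipative systems, and the last assertion uses the available storage of Willems [12]. The new part is (M) and its consequences.

To interpret (M), take $\eta=0$ and $\lambda=1$, and use Minty's coordinates $p+x$ and $p-x$ [14]. Each nonempty sublevel set of $\mathcal S$ is then the graph of a set-valued map that is nonexpansive in the Hausdorff distance. Maximal monotone sets are the single-valued case, and (P2) is analogous to the sign condition on their normals in [15].

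Condition (M) links the values of $\mathcal S$ at different population states. For responsive EDMs, this determines $\mathcal S$. Define

$$\Phi(p,x)=\int_0^1p^T\mathcal V(sp,x)\,\mathrm ds,\tag{6}$$

$$\mathcal S_0(p,x)=\Phi(p,x)-\inf_{q\in\mathbb R^n}\Phi(q,x),\qquad x\in\mathrm{int}(\mathbb X).\tag{7}$$

**Theorem III.3.** *Suppose that the EDM (1) is responsive, and let $\eta\ge0$.*

1. *Every generalized storage function equals $\mathcal S_0$ plus a constant on $\mathbb R^n\times\mathrm{int}(\mathbb X)$. If one exists, the infimum in (7) is attained. If $\Gamma=0$, every generalized storage function equals $\Phi$ plus a constant on all of $\mathbb R^n\times\mathbb X$.*
2. *The EDM is δ-passive with index $\eta$ if and only if $\mathcal S_0$ is finite and has a $\mathcal C^1$ extension to $\mathbb R^n\times\mathbb X$ satisfying (P1) and (P2).*
3. *Suppose also that $\mathcal V$ is Lipschitz in $x$, uniformly for $p$ in compact sets. Then the EDM is weakly δ-passive with index $\eta$ if and only if both of the following hold:*

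   *(a) For each $x\in\mathrm{int}(\mathbb X)$, the function $\Phi(\cdot,x)$ has gradient $\mathcal V(\cdot,x)$ and attains its minimum.*

   *(b) The function $\mathcal S_0$, which is locally Lipschitz under (a), satisfies*

$$\eta\le\eta^*:=\operatorname*{ess\,inf}_{(p,x)\notin\mathbb S}\ \frac{-\nabla_x^T\mathcal S_0(p,x)\,\mathcal V(p,x)}{\|\mathcal V(p,x)\|^2}.\tag{8}$$

Both theorems are proved in Appendix A. For a Nash stationary EDM with a $\mathcal C^1$ storage function attaining the value zero, the identity $\mathcal S=\Phi$ can be deduced from [1, Proposition IV.1]. We reuse the anti-coordination payoffs from that proof.

**Example III.4.** Responsiveness cannot be dropped. Let $n=2$, $A=\frac\pi2+\arctan(p_1-p_2)$, and

$$\mathcal V=\frac{x_1x_2}{1+(p_1-p_2)^2}\,(e_1-e_2).$$

The function $x_1x_2A+cx_2$ satisfies (P1), and its derivative in $x$ along $e_1-e_2$ is $(x_2-x_1)A-c$. It is therefore a storage function for every $c\ge\pi$. However, $\mathcal S_0=x_1x_2A$ violates (P2) wherever $x_2>x_1>0$. □

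### C. Assessment of δ-Passivity

*1) Pairwise Comparison Dynamics with Imitation:* Let the rate of switching to a strategy depend on its payoff advantage and on its popularity:

$$\dot x_i=\sum_{j}x_j\varrho_i(p_i-p_j,x_i)-x_i\sum_j\varrho_j(p_j-p_i,x_j).\tag{9}$$

We assume that each $\varrho_j:\mathbb R\times[0,1]\to\mathbb R_+$ has the following properties.

- Both $\varrho_j(d,s)$ and $\partial_s\varrho_j(d,s)$ are continuous.
- $\varrho_j(d,s)=0$ for $d\le0$, and $\varrho_j(d,s)>0$ for $d>0$ and $0<s<1$.
- $\varrho_j(d,s)$ is nondecreasing in $d$, and $s\varrho_j(d,s)$ is nondecreasing in $s$.

Put $R_j(d,s)=\int_0^d\varrho_j(r,s)\,\mathrm dr$.

**Proposition III.5.** *For (9), δ-passivity and weak δ-passivity are each equivalent to*

$$\partial_s\big[(1-s)R_j(d,s)\big]\le0\quad\text{for all } j,\ d>0,\ 0\le s<1.\tag{10}$$

*If (10) always holds strictly, then $\Phi$ is a strict storage function.*

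The choice $\varrho_j(d,s)=(1+as)[d]_+$, $a\geq0$, gives the Smith dynamics plus $a$ times the replicator dynamics, a hybrid of the kind proposed by Sandholm [16]. It is δ-passive exactly when $a\le1$, and (10) is strict when $a<1$. Purely imitative protocols have $\varrho_j(d,0)=0$ and always violate (10). In particular, the replicator dynamics is not even weakly δ-passive, which strengthens [1, Proposition III.5].

*2) BNN Dynamics with Imitation:* With $\hat p=p-(p^Tx)\mathbf 1$ and $a\ge0$, consider

$$\dot x_i=[\hat p_i]_+-x_i\sum_j[\hat p_j]_++a\,x_i\hat p_i.\tag{11}$$

**Proposition III.6.** *For (11), δ-passivity and weak δ-passivity are each equivalent to $a\le2$. If $a<2$, then $\Phi$ is a strict storage function.*

*3) Choice Function Dynamics:* For a continuous map $C:\mathbb R^n\to\mathbb X$, consider

$$\dot x=C(p)-x.\tag{12}$$

The next statement supplies a converse to [1, Proposition III.8].

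**Proposition III.7.** *The EDM (12) is weakly δ-passive with index $\eta\ge0$ if and only if there is a lower semicontinuous $v:\mathbb X\to\mathbb R\cup\{+\infty\}$, finite on $\mathrm{int}(\mathbb X)$, such that $v-\frac\eta2\|\cdot\|^2$ is convex and $C(p)$ is the unique maximizer of $p^Ty-v(y)$ over $\mathbb X$ for every $p$.*

These three propositions are proved in Appendix B.

## IV. Properties of δ-Passive Evolutionary Dynamic Models

The results of this section do not assume responsiveness. They are proved in Appendix C.

### A. Monotonicity of Equilibria

**Proposition IV.1.** *Suppose that the EDM is weakly δ-passive with index $\eta\ge0$ and has exactly one equilibrium state $C(p)$ for each $p$. Then*

$$(p-q)^T\big(C(p)-C(q)\big)\ge\eta\|C(p)-C(q)\|^2\quad\text{for all }p,q.\tag{13}$$

### B. Passivity Index and Nash Gap

A positive index extends stability guarantees to games that are not stable games [1], [4]. The next proposition gives its exact cost in the accuracy of equilibria.

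**Proposition IV.2.** *Let $n\ge2$ and $\eta>0$. Every EDM that is weakly δ-passive with index $\eta$ satisfies*

$$\Gamma\ge\frac{n-1}{4n}\,\eta.\tag{14}$$

*Equality holds for the EDM $\dot x=\Pi(p/\eta)-x$, which is δ-passive with index $\eta$.*

Since Nash stationarity gives $\Gamma=0$, we obtain the following.

**Corollary IV.3.** *For $n\geq2$, no Nash stationary EDM is weakly δ-passive with a positive index.*

## V. Stability of δ-Passive Evolutionary Dynamic Models

A $\mathcal C^1$ payoff function $\mathcal F:\mathbb X\to\mathbb R^n$ is a *stable game* if $z^TD\mathcal F(x)z\le0$ for all $x\in\mathbb X$ and $z\in\mathbb{TX}$. Its Nash equilibria are the states with $g(\mathcal F(x),x)=0$. Our storage functions extend the Lyapunov argument of [2] to dynamics with imitation.

**Proposition V.1.** *Let $\mathcal F$ be a stable game. Consider either (9) with (10) holding strictly, or (11) with $0\le a<2$. Then the set of Nash equilibria of $\mathcal F$ is globally asymptotically stable for $\dot x=\mathcal V(\mathcal F(x),x)$.*

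The proof is in Appendix C. The thresholds are exact for δ-passivity. We do not claim that convergence in static stable games fails above them.

## VI. Conclusions

The δ-passivity inequality imposes a monotonicity property on every sublevel set of a storage function. For responsive EDMs, this leaves one candidate on the interior of the simplex, up to a constant, so δ-passivity can be decided from the vector field. The same property gives the optimal relation between the passivity index and the Nash gap. Discontinuous vector fields, models with internal states, and the general supply rates of [5] are not covered here.

## Appendix

### A. Proofs of Theorems III.2 and III.3

We use the following form of continuous dependence. Suppose that $x_k(0)\to x(0)$ and that piecewise continuous inputs $p_k$ converge uniformly on $[0,T]$ to $p\in\mathfrak P$. Then the corresponding solutions satisfy $x_k\to x$ and $\mathcal V(p_k,x_k)\to\mathcal V(p,x)$ uniformly. Indeed, the $x_k$ have a common Lipschitz constant, every uniform limit point solves (1), and that solution is unique.

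#### 1) Proof of Theorem III.2

*Step 1: 1) implies (P1).* Let $\mathcal S(p,x)<\infty$ and $q\in\mathbb R^n$. Start at $x$, and move the payoff from $p$ to $q$ at constant speed in time $T$. As $T\to0$, the state trajectory tends uniformly to $x$. By (5) and lower semicontinuity,

$$\mathcal S(q,x)\le\mathcal S(p,x)+\int_0^1(q-p)^T\mathcal V(p+s(q-p),x)\,\mathrm ds.$$

Thus $\mathcal S(q,x)$ is finite, and exchanging $p$ and $q$ gives equality. Continuity of $\mathcal V$ yields (P1).

*Step 2: 1) implies (M).* We construct a trajectory that makes the required displacement with almost no supply. Put $\kappa=\eta+\lambda$, and first assume $\kappa>0$. For $\epsilon>0$ and $(s,y)\in[0,1]\times\mathbb X$, define

$$P(s,y)=p+sd-\lambda(y-x),\qquad W=\mathcal V(P(s,y),y),\qquad \alpha=\frac{[d^TW]_+}{\kappa\|W\|^2+\epsilon}.$$

The field $(\alpha+\epsilon)W$ is continuous and lies in the tangent cone of $\mathbb X$ at $y$. By Nagumo's viability theorem, the equation

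$$\frac{\mathrm dy}{\mathrm ds}=(\alpha+\epsilon)W,\qquad y(0)=x,$$

has a solution in $\mathbb X$ on $[0,1]$. Introduce the time $t(s)=\int_0^s(\alpha+\epsilon)$. In this time variable, $(P(s,y(s)),y(s))$ is a $\mathcal C^1$ trajectory of (1) starting at $(p,x)$. Its supply is

$$J=\int_0^1\big(d^TW-\kappa(\alpha+\epsilon)\|W\|^2\big)\,\mathrm ds\le\int_0^1\frac{\epsilon\,[d^TW]_+}{\kappa\|W\|^2+\epsilon}\,\mathrm ds\le\frac{\|d\|}{2}\sqrt{\frac\epsilon\kappa}.\tag{15}$$

Let $B=\{w:d^Tw\ge\kappa\|w\|^2\}$, which is a closed ball. Since $d^T(\alpha W)=\alpha^2(\kappa\|W\|^2+\epsilon)$, we have $\alpha W\in B$ for every $s$. By convexity, $\int_0^1\alpha W\,\mathrm ds\in B$. Because $W$ is bounded independently of $\epsilon$, the vector $y(1)-x$ is within $O(\epsilon)$ of $B$.

Let $\epsilon\to0$ along a sequence for which $y(1)$ converges to some $x'$, and put $p'=P(1,x')$. The first relation in (M) holds by construction. The second is equivalent to $x'-x\in B$. The third follows from (5), (15), and lower semicontinuity.

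If $\eta=\lambda=0$, apply the result with $\lambda\downarrow0$ and pass to a convergent subsequence of the points $x'$.

*Step 3: 3) implies 2).* Let $\xi\in\partial_x\mathcal S(p,x)$, and set

$$V=\mathcal V(p,x),\qquad\kappa=1+\eta,\qquad c=2\kappa V+\xi-V.$$

Apply (M) with $\lambda=1$ and $d=tc$, where $t>0$. The increments satisfy $\|p'-p\|^2+\|x'-x\|^2\le t^2\|c\|^2$. By (P1) and the definition of $\xi$,

$$0\ge\big[\mathcal S(p',x')-\mathcal S(p,x')\big]+\big[\mathcal S(p,x')-\mathcal S(p,x)\big]\ge V^T(p'-p)+\xi^T(x'-x)-o(t).$$

Let $b$ be a limit point of $(x'-x)/t$ as $t\downarrow0$. Then

$$V^Tc+(\xi-V)^Tb\le0,\qquad c^Tb\ge\kappa\|b\|^2 .$$

The second inequality says that $\|2\kappa b-c\|\le\|c\|$. Multiplying the first by $2\kappa$ gives

$$0\ge\|c\|^2+(\xi-V)^T(2\kappa b-c)\ge\|c\|^2-\|\xi-V\|\,\|c\|.$$

Hence $\|c\|\le\|\xi-V\|$. Squaring gives $\kappa\|V\|^2+V^T(\xi-V)\le0$, which is (P2).

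*Step 4: 2) implies 1).* We use the weak decrease theorem [17, Chapter 4, Sections 5–6] in the following form.

> Let $f:\mathbb R^m\to\mathbb R^m$ be bounded and continuous, and let $\varphi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. Suppose that $\zeta^Tf(z)\le0$ for every $z$ with $\varphi(z)<\infty$ and every Fréchet subgradient $\zeta$ of $\varphi$ at $z$. Then from each such point there is a solution of $\dot z=f(z)$ with $\varphi(z(t))\le\varphi(z(0))$ for all $t\ge0$.

Fix $p$. Apply the theorem to $\varphi(x,r)=\mathcal S(p,x)+r$, extended by $+\infty$ for $x\notin\mathbb X$, and to

$$f(x,r)=\big(\mathcal V(p,\Pi x),\ \eta\|\mathcal V(p,\Pi x)\|^2\big).$$

The subgradients of $\varphi$ have the form $(\xi,1)$ with $\xi\in\partial_x\mathcal S(p,x)$, so the hypothesis is (P2). The resulting solution stays in $\mathbb X$ and is therefore the unique solution of (1). This proves (5) for constant inputs.

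Now take any $p(\cdot)\in\mathfrak P$. We may assume that the initial storage is finite. Put $t_k=kT/N$, and let $x^N$ be the solution from $x(0)$ for the input equal to $p(t_k)$ on $[t_k,t_{k+1})$. Apply the constant-input inequality on each interval and (P1) at each jump. Summing gives

$$\mathcal S(p(T),x^N(T))-\mathcal S(p(0),x(0))\le\sum_{k=0}^{N-1}\int_{t_k}^{t_{k+1}}\Big(\dot p^T(t)\,\mathcal V\big(p(t),x^N(t_{k+1})\big)-\eta\|\dot x^N(t)\|^2\Big)\mathrm dt.$$

By continuous dependence, the right side tends to $J$ and $x^N(T)\to x(T)$. Lower semicontinuity gives (5).

*Step 5: the remaining assertions.* For each $p$, the function $\mathcal S(p,\cdot)$ attains a finite minimum on the compact set $\mathbb X$. Condition (M) with $\lambda=0$ and $d=q-p$ gives $\min\mathcal S(q,\cdot)\le\min\mathcal S(p,\cdot)$. By symmetry, the minimum is independent of $p$. At a minimizer, (P1) gives $\mathcal V=0$.

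In particular, a generalized storage function is bounded below, so (5) implies weak δ-passivity.

Conversely, suppose that the EDM is weakly δ-passive with index $\eta$. Let $\mathcal S_a(p_0,x_0)$ be the supremum of $-J$ over $T\ge0$ and inputs $p_0+r(\cdot)$, where $r\in\mathfrak P$, $r(0)=0$, and $x(0)=x_0$. For fixed $T$ and $r$, the supply is continuous in $(p_0,x_0)$. Hence $\mathcal S_a$ is lower semicontinuous. It is non-negative, it is finite for interior $x_0$, and concatenation of inputs shows that it satisfies (5). ∎

#### 2) Proof of Theorem III.3

*Part 1).* Let $\mathcal S$ be a generalized storage function, let $\sigma=\min\mathcal S$, and put $h(x)=\inf_p\mathcal S(p,x)$. By (P1), $\mathcal S(p,x)=\mathcal S(0,x)+\Phi(p,x)$. Hence $\mathcal S=\mathcal S_0+h$ on $\mathbb R^n\times\mathrm{int}(\mathbb X)$. We show that $h$ is constant on $\mathrm{int}(\mathbb X)$ and that its defining infimum is attained there.

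*Case (R1).* Fix $y\in\mathbb X$ and a minimizer $(p,x)$ of $\mathcal S$. For $\lambda>0$, apply (M) with $d=\lambda(y-x)-p$. This produces a minimizer $(p_\lambda,x_\lambda)\in\mathbb S$ with $p_\lambda=\lambda(y-x_\lambda)$. Therefore

$$\lambda\|y-x_\lambda\|^2=p_\lambda^T(y-x_\lambda)\le g(p_\lambda,x_\lambda)\le\Gamma.$$

If $\Gamma=0$, then $(p_\lambda,x_\lambda)=(0,y)$. Thus $\mathcal S(0,y)=\sigma$ for all $y\in\mathbb X$, and $\mathcal S=\Phi+\sigma$ everywhere.

In general, $x_\lambda\to y$ as $\lambda\to\infty$. If $y$ is interior, (3) shows that the vectors $p_\lambda\in\mathbb{TX}$ remain bounded. Any limit point $q$ satisfies $\mathcal S(q,y)\le\sigma$. Hence $h(y)=\sigma$, and the infimum is attained.

*Case (R2).* Fix an interior point $x$, a compact neighborhood $K\subset\mathrm{int}(\mathbb X)$ of $x$, and the corresponding $r$. Write $Q_r=\{q\in\mathbb{TX}:\mathrm{osc}(q)\le r\}$.

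For $y\in K$, the function $\mathcal S(\cdot,y)$ is invariant under adding multiples of $\mathbf 1$, because $\mathcal V\in\mathbb{TX}$. By (R2), it increases along rays of $\mathbb{TX}$ outside $Q_r$. Thus $h(y)=\min_{q\in Q_r}\mathcal S(q,y)$. The infimum is therefore attained, and $h$ is lower semicontinuous on $K$. Since $x$ is arbitrary, $h$ is lower semicontinuous on $\mathrm{int}(\mathbb X)$.

By compactness, $\int_1^2q^T\mathcal V(sq,y)\,\mathrm ds$ has a positive minimum $\beta$ over $y\in K$ and $q\in\mathbb{TX}$ with $\mathrm{osc}(q)=r$. Consequently,

$$\mathcal S(q,y)\ge h(y)+\beta\qquad\text{for }y\in K,\ q\in\mathbb{TX}\setminus Q_{2r}.\tag{16}$$

Choose a relatively open ball $U\subset K$ centered at $x$ on which $h>h(x)-\beta$. Choose $p\in Q_r$ with $\mathcal S(p,x)=h(x)$. For $y\in U$ and $\lambda>0$, apply (M) with $d=\lambda(y-x)$. We obtain

$$p_\lambda=p+\lambda(y-x_\lambda),\qquad(y-x_\lambda)^T(x_\lambda-x)\ge0,\qquad\mathcal S(p_\lambda,x_\lambda)\le h(x).$$

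The middle relation implies $\|x_\lambda-x\|\le\|y-x\|$, so $x_\lambda\in U$. Then $\mathcal S(p_\lambda,x_\lambda)<h(x_\lambda)+\beta$, and (16) forces $p_\lambda\in Q_{2r}$. It follows that $y-x_\lambda=(p_\lambda-p)/\lambda\to0$ as $\lambda\to\infty$. Hence

$$h(y)\le\liminf_{\lambda\to\infty}h(x_\lambda)\le h(x).$$

Every interior point is thus a local maximizer of $h$. Each sublevel set of $h$ is then both open and closed in the connected set $\mathrm{int}(\mathbb X)$, so $h$ is constant there.

*Part 2).* If a $\mathcal C^1$ storage function exists, subtracting a constant gives the required extension, by Part 1) and Theorem III.2. Conversely, such an extension is non-negative by (7) and continuity, and it satisfies (5) by Theorem III.2.

*Part 3).* Assume (a). A minimizer $q$ of $\Phi(\cdot,x)$ can be chosen in $\mathbb{TX}$, and it satisfies $(q,x)\in\mathbb S$. By (R1) with (3), or by (R2), these minimizers are bounded as $x$ ranges over a compact subset of $\mathrm{int}(\mathbb X)$. Since $\Phi$ is locally Lipschitz, so is $\mathcal S_0$. By Rademacher's theorem, (8) is well defined.

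If the EDM is weakly δ-passive with index $\eta$, then Theorem III.2 and Part 1) give (a). They also give (b), because $\nabla_x\mathcal S_0$ is a subgradient wherever it exists.

Conversely, assume (a) and (b), and take a trajectory on $[0,T]$ with $x(0)$ interior. The Lipschitz condition and the inequality $\mathcal V_i\ge0$ on $\{x_i=0\}$ give $\dot x_i\ge-Lx_i$ for some $L$. The trajectory therefore stays in a compact subset of $\mathbb R^n\times\mathrm{int}(\mathbb X)$.

Near this subset, let $\mathcal S^\epsilon$ be a mollification of $\mathcal S_0$ within the affine hull of $\mathbb R^n\times\mathbb X$. There, $\nabla\mathcal S_0$ is essentially bounded and $\mathcal V$ is uniformly continuous. Hence, uniformly along the trajectory as $\epsilon\to0$,

$$\nabla_p\mathcal S^\epsilon=\mathcal V+o(1),\qquad\nabla_x^T\mathcal S^\epsilon\,\mathcal V\le-\eta\|\mathcal V\|^2+o(1).$$

Integrating and letting $\epsilon\to0$ gives (5) for $\mathcal S_0$. Since $\mathcal S_0\ge0$, we conclude that $J\ge-\mathcal S_0(p(0),x(0))$. ∎

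### B. Proofs of Propositions III.5, III.6, and III.7

The EDMs (9) and (11) are Lipschitz in $x$, uniformly for bounded $p$, and satisfy (R2). In each case, we exhibit a non-negative $\mathcal C^1$ function that vanishes at $p=0$ and has $p$-gradient $\mathcal V$. This function is $\Phi$, and it equals $\mathcal S_0$ on the interior. By Theorems III.2 and III.3 and continuity, both notions of δ-passivity are then equivalent to

$$\mathcal D:=\nabla_x^T\Phi\,\mathcal V\le0\quad\text{on }\mathbb R^n\times\mathbb X.$$

#### 1) Proof of Proposition III.5

Write $\varrho_{ij}$, $R_{ij}$, and $R'_{ij}$ for $\varrho_j$, $R_j$, and $\partial_sR_j$ evaluated at $(p_j-p_i,x_j)$. Then $\Phi=\sum_{i,j}x_iR_{ij}$.

For necessity, take $p=de_j$ with $d>0$. Then $\Phi=(1-x_j)R_j(d,x_j)$ on $\mathbb X$, and $\mathcal V_j>0$ for $0<x_j<1$. Thus $\mathcal D\le0$ implies (10) for $0<s<1$, and continuity covers $s=0$.

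For sufficiency, define

$$I_j=\sum_ix_i\varrho_{ij},\qquad O_j=\sum_k\varrho_{jk},\qquad\phi_j=\sum_kR_{jk},$$

$$B_j=\sum_ix_iR_{ij},\qquad\psi_j=\sum_ix_iR'_{ij},\qquad E_j=\sum_ix_i\varrho_{ij}R_{ij}.$$

Then $\mathcal V_j=I_j-x_jO_j$ and $\partial\Phi/\partial x_j=\phi_j+\psi_j$, so

$$\mathcal D=\sum_{i,j}x_i\varrho_{ij}(\phi_j-\phi_i)+\sum_j\psi_j(I_j-x_jO_j).$$

Suppose that $p_j>p_i$. Monotonicity of the rates in their first argument gives

$$R_{ik}-R_{jk}\ge(p_j-p_i)\varrho_{jk},\qquad(p_j-p_i)\varrho_{ij}\ge R_{ij}.$$

Summing the first inequality over $k\ne j$ and using $R_{jj}=\varrho_{jj}=0$, we get $\phi_i-\phi_j\ge R_{ij}+(p_j-p_i)O_j$. Together with the second inequality, this yields

$$\mathcal D\le\sum_j(\psi_jI_j-E_j)-\sum_j(B_j+x_j\psi_j)O_j.\tag{17}$$

Since $sR_j(d,s)$ is nondecreasing in $s$, we have $B_j+x_j\psi_j\ge0$.

Terms of the first sum with $I_j=0$ vanish. If $I_j>0$, then $x_j<1$, and (10) gives $(1-x_j)\psi_j\le B_j$. For fixed $j$, both $\varrho_{ij}$ and $R_{ij}$ are nonincreasing functions of $p_i$. Chebyshev's sum inequality with weights $x_i$, $i\ne j$, therefore gives $I_jB_j\le(1-x_j)E_j$. Hence $\psi_jI_j\le E_j$, and (17) shows that $\mathcal D\le0$.

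Finally, suppose that (10) is strict. Then $R_j(d,s)>0$, and hence $\varrho_j(d,s)>0$, for all $d>0$ and $s<1$. If $g(p,x)>0$, there are $i,j$ with $x_i>0$ and $p_j>p_i$. For this $j$, we have $I_j>0$ and $(1-x_j)\psi_j<B_j$. If $g(p,x)=0$, all the products $x_i\varrho_{ij}$ and $x_iR_{ij}$ vanish. Therefore

$$g>0\ \Rightarrow\ \Phi>0,\ \mathcal D<0;\qquad\qquad g=0\ \Rightarrow\ \Phi=0,\ \mathcal V=0.\tag{18}$$

In particular, $\Phi$ is strict. ∎

#### 2) Proof of Proposition III.6

Put $A_k=\sum_i[\hat p_i]_+^k$ and $m_k=\sum_ix_i\hat p_i^k$. Then $\Phi=\frac12A_2+\frac a2m_2$. Its derivative in $x$ along $z\in\mathbb{TX}$ is

$$-A_1\hat p^Tz+\frac a2\sum_iz_i\hat p_i^2.$$

Also, $\hat p^T\mathcal V=A_2+am_2$ and $\sum_i\mathcal V_i\hat p_i^2=A_3-A_1m_2+am_3$. Thus

$$\mathcal D=\frac a2A_3-A_1A_2+\frac a2\big(am_3-3A_1m_2\big).$$

At $p=e_1$ and $x=e_2$, this equals $\frac a2-1$. Hence $a\le2$ is necessary.

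Since $\hat p_i\le A_1$ for every $i$, we have $A_3\le A_1A_2$ and $m_3\le A_1m_2$. Consequently,

$$\mathcal D\le-\Big(1-\frac a2\Big)A_1A_2-\frac a2(3-a)A_1m_2,$$

which is non-positive for $a\le2$.

Finally, $g>0$ if and only if $A_1>0$, and $g=0$ implies $x_i\hat p_i=0$ for all $i$. Thus (18) holds when $a<2$, and $\Phi$ is strict. ∎

#### 3) Proof of Proposition III.7

Suppose that such a $v$ exists, and extend it by $+\infty$ outside $\mathbb X$. Its convex conjugate $v^*$ is differentiable with gradient $C$. The function $\mathcal S=v^*(p)+v(x)-p^Tx$ is admissible and satisfies (P1). Moreover, $\mathcal S(p,\cdot)-\frac\eta2\|\cdot\|^2$ is convex, and $C(p)$ minimizes $\mathcal S(p,\cdot)$. Every $\xi\in\partial_x\mathcal S(p,x)$ therefore satisfies

$$\xi^T(x-C(p))\ge\eta\|x-C(p)\|^2.$$

This is (P2), and Theorem III.2 applies.

Conversely, let $\mathcal S$ be a generalized storage function, normalized to have minimum zero. By (P1),

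$$\mathcal S(p,x)=f(p)-p^Tx+w(x),$$

where $f(0)=0$, $\nabla f=C$, and $w=\mathcal S(0,\cdot)\geq0$. Since $\min_x\mathcal S(p,x)=0$ for every $p$, we have $f(p)=\max_{x\in\mathbb X}(p^Tx-w(x))$.

Thus $f$ is convex. Its conjugate $v=f^*$ is at most $w$ on $\mathbb X$ and equals $+\infty$ outside $\mathbb X$. The maximizers of $p^Ty-v(y)$ form the set $\partial f(p)=\{C(p)\}$. This settles the case $\eta=0$.

If $\eta>0$, Proposition IV.1, whose proof uses only Theorem III.2, shows that $C$ is $1/\eta$-Lipschitz. The conjugate of a convex function with $1/\eta$-Lipschitz gradient is $\eta$-strongly convex [18, Proposition 12.60]. ∎

### C. Proofs of Propositions IV.1, IV.2, and V.1

#### 1) Proof of Proposition IV.1

Let $\mathcal S$ be a generalized storage function with index $\eta$. By Theorem III.2, it has a global minimizer at every payoff, and each minimizer is an equilibrium. Its set of minimizers is therefore the graph of $C$. Applying (M) at $(q,C(q))$ with $\lambda=0$ and $d=p-q$ gives (13). ∎

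#### 2) Proof of Proposition IV.2

By Theorem III.2, there is a generalized storage function with index $\eta$, and it has a minimizer of the form $(0,x^0)$. Choose $i$ with $x_i^0\le1/n$. Apply (M) there with $\lambda=0$ and $d=\frac\eta2e_i$. The resulting point $(d,x)$ is also a minimizer, so it lies in $\mathbb S$. The vector $z=x-x^0\in\mathbb{TX}$ satisfies

$$\frac{z_i}2\ge\|z\|^2\ge\frac n{n-1}z_i^2.$$

Hence $z_i\le\frac{n-1}{2n}$, and

$$\Gamma\ge g(d,x)=\frac\eta2(1-x_i)\ge\frac\eta2\Big(1-\frac1n-\frac{n-1}{2n}\Big)=\frac{n-1}{4n}\,\eta.$$

For attainment, let $y=\Pi(p/\eta)$, which maximizes $p^Ty-\frac\eta2\|y\|^2$ over $\mathbb X$. The function

$$\mathcal S(p,x)=p^Ty-\frac\eta2\|y\|^2-p^Tx+\frac\eta2\|x\|^2$$

is non-negative and $\mathcal C^1$, with $\nabla_p\mathcal S=y-x=\mathcal V$. Optimality of $y$ gives $(p-\eta y)^T(x-y)\le0$. Therefore

$$\nabla_x^T\mathcal S\,\mathcal V=(\eta x-p)^T(y-x)\le-\eta\|y-x\|^2,$$

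and the EDM is δ-passive with index $\eta$.

At an equilibrium $x=\Pi(p/\eta)$, there is a constant $c$ such that $p_j\le\eta x_j+c$ for all $j$, with equality when $x_j>0$. With $b=\max_jx_j$, we obtain

$$\frac{g(p,x)}\eta\le b-\|x\|^2\le b-b^2-\frac{(1-b)^2}{n-1}=\frac{(1-b)(nb-1)}{n-1}\le\frac{n-1}{4n}.$$

Thus equality holds in (14). ∎

#### 3) Proof of Proposition V.1

Both EDMs satisfy (18). Hence $\mathcal E(x)=\Phi(\mathcal F(x),x)$ is a non-negative $\mathcal C^1$ function that vanishes exactly on the Nash equilibria. Along every solution,

$$\dot{\mathcal E}=\dot x^TD\mathcal F(x)\dot x+\mathcal D(\mathcal F(x),x)\le\mathcal D(\mathcal F(x),x).$$

The right side is continuous, zero on the Nash equilibria, and negative elsewhere. Since $\mathbb X$ is compact, Lyapunov's theorem gives global asymptotic stability. ∎
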